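\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\Inf}{Inf}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Attention Ignores a Frozen Bit:\\ Low-Degree Bias, Boolean Influence and Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies what a network predicts when an input bit that was frozen during training is released at test time. Abbe et al.~\cite{ABC} hypothesized that gradient descent selects the interpolator of lowest degree, so that the test error is the \emph{Boolean influence} of that bit. Existing proofs cover random features and certain linear networks. We prove the hypothesis for nonlinear attention networks that learn their features. Consider softmax attention heads with learned queries on $n$ bits, followed by any smooth network, with all layers trained and all weights except the position logits clipped. For every bounded target, flipping the frozen bit changes the output by $O(1/n)$ up to training time of order $n^2$. For sparse targets the change is $n^{-1+o(1)}$ over every polynomial time horizon. A related bound holds for self-attention Transformers of any depth with position--token key biases. We also show that head-by-head training fits every merged staircase in nearly linear time, with test error converging to the influence. In contrast, the hypothesis fails for two-layer mean-field networks with the usual activations and initialization, by an arbitrarily large factor.
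\end{abstract}

\section{Introduction}

The pointer value retrieval (PVR) benchmark~\cite{PVR} tests whether a network that fits a logical rule on part of its domain applies that rule elsewhere. Abbe et al.~\cite{ABC} isolated the simplest form of this question, in which one bit never varies during training. Their MLPs and Transformers behaved as if that bit did not exist.

For $g:\{\pm1\}^n\to\R$, let $\|g\|$ be the $L^2$ norm under the uniform measure, and let $g_{-k}$ be the function obtained by substituting $x_k=1$. Write $x^{\oplus k}$ for $x$ with bit $k$ flipped. The Boolean influence of bit $k$ is $\Inf_k(g)=\frac14\E\,(g(x)-g(x^{\oplus k}))^2$.

\begin{defin}[Canonical holdout~\cite{ABC}]
A model $F$ is trained on a target $f$ with the loss $L=\frac12\E_{x\sim\mu}(F(x)-f(x))^2$. Unless stated otherwise, $\mu$ is uniform on $\{x:x_k=1\}$. The model is tested on the whole cube, with error $\gen(f,F)=\frac12\|f-F\|^2$.
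\end{defin}

The interpolator of lowest degree is $f_{-k}$. The \emph{low-degree bias hypothesis} says that (stochastic) gradient descent finds this interpolator when it fits the training data. It reduces to a bound on the influence of bit $k$ on the trained model.

\begin{lemma}\label{lem:reduce}
For all $f$ and $F$,
\[
\Big|\sqrt{\gen(f,F)}-\sqrt{\Inf_k(f)}\Big|\le \frac{\|F-f_{-k}\|}{\sqrt2}\le\sqrt L+\sqrt{\Inf_k(F)} .
\]
\end{lemma}
\begin{proof}
Every $g$ satisfies $\|g-g_{-k}\|^2=2\Inf_k(g)$, see~\cite[Lemma 1]{ABC}. Also $\|F_{-k}-f_{-k}\|^2=2L$. Apply the triangle inequality twice.
\end{proof}

The difficulty is that a frozen bit is a useful feature: it supplies a constant. A network that can amplify the relevant bits could amplify this one too. We show that attention does not, and that a dense layer can be forced to.

Call a target \emph{sparse} if it is a fixed function of the coordinates in a set $J\ni k$ of size $P$, with $n\to\infty$. The other $N=n-P$ coordinates are \emph{spectators}.

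\subsection{Contributions of this paper}
\begin{enumerate}
\item We prove the low-degree bias for an attention layer followed by an arbitrary smooth network. The result holds for every target and every training distribution that freezes bit $k$, up to time of order $n^2$, and has a version for SGD (Theorem~\ref{thm:main}). The weights need not stay near their initial values.
\item For sparse targets we extend it to every polynomial training time (Theorem~\ref{thm:poly}).
\item We prove it, for sparse targets and up to time of order $n^2$, for Transformers with self-attention in every layer and position--token key biases (Theorem~\ref{thm:deep}).
\item We give an end-to-end result. If $f_{-k}$ is a merged staircase, then head-by-head training finds its variables, and the test error converges to $\Inf_k(f)$ (Theorem~\ref{thm:stair}). This covers both PVR functions in the main text of~\cite{ABC}.
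\item We disprove the hypothesis for two-layer mean-field networks with the usual initialization (Theorem~\ref{thm:dense}).
\end{enumerate}

\subsection{Why attention ignores the frozen bit: illustration}

Take a single head $F(x)=\sum_i a_i\,v(x_i)$, with $a=\mathrm{softmax}(z)$ and $z(0)=0$. Suppose first that the values are pinned at $v(\pm)=\pm1$, and let $f\equiv1$. Gradient flow gives $\dot z_k=\frac{n}{n-1}a_k(1-a_k)^2$, while the other logits decrease. Thus $a_k\to1$ and $F\to x_k$. The test error tends to $1$, although $\Inf_k(f)=0$. So a small initial attention weight does not produce the low-degree bias by itself.

Now train the values too. On the training data, attending more to position $k$ has the same effect as moving $v(-)$ towards $v(+)$:
\[
\frac{\partial F}{\partial z_k}=a_k\,\big(v(+)-v(-)\big)\frac{\partial F}{\partial v(-)} .
\]
While $a_k\approx1/n$, the logit $z_k$ therefore moves about $n$ times more slowly than $v(-)$. Gradient flow travels a distance $O(\sqrt t)$ in time $t$, so $z_k$ hardly moves before time $n^2$. A bit that is correlated with the target has no such substitute. Its logit can have speed of order $a_i$ for a long time, and it is found in time of order $n$. This argument does not use what is computed after the attention layer.

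\subsection{Related literature}

\paragraph{Low-degree bias.}
The hypothesis is proved in~\cite{ABC} for linear regression when $f_{-k}$ has mean zero. That paper asks for which other architectures it holds, and suggests staircases as the first nonlinear case. Abbe, Bengio, Lotfi and Rizk~\cite{GOTU} prove it for random features with sparse targets, for diagonal linear networks, and for two-layer linear networks. Their random features theorem allows more general holdouts than ours. Pushkin, Berthier and Abbe~\cite{PBA} treat random features on non-Boolean inputs. For Transformers the evidence is experimental~\cite{ABC,GOTU,MSGL}, as is the observation in~\cite{GOTU} that mean-field networks deviate from the bias. We know of no earlier proof for a nonlinear model whose features are learned.

\paragraph{Attention dynamics.}
The learning of position-based attention is analysed for specific tasks in~\cite{JSL,WWHL}. Varre, Rofin and Flammarion~\cite{VRF} show that gradient flow drives softmax weights towards one-hot vectors, an effect that also appears in Theorem~\ref{thm:stair}. The slow growth of small coordinates is familiar from diagonal linear networks~\cite{Wood}, and is used in~\cite{GOTU}. In language models, constant tokens often do attract attention~\cite{Gu,Guo}. Our results give conditions that rule this out.

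\paragraph{Staircases and path lengths.}
Staircase functions were introduced in~\cite{stair,merged}, where they are learned with layer-wise schedules. Our bound on trajectory length follows the approach of {\L}ojasiewicz and Kurdyka~\cite{Kur}, with Yomdin's quantitative Sard theory~\cite{Yom} in place of a gradient inequality. For SGD we use the Moreau envelope argument of Davis and Drusvyatskiy~\cite{DD}.

\section{Attention networks: the low-degree bias with feature learning}

\subsection{An attention layer followed by any network}

\begin{defin}[Attention network]\label{def:net}
Head $h\in[H]$ has position logits $z_h\in\R^n$, token logits $s_h(\pm)\in\R$ and values $v_h(\pm)\in\R^d$. The network is
\[
y_h(x)=\frac{\sum_i e^{z_{h,i}+s_h(x_i)}\,v_h(x_i)}{\sum_i e^{z_{h,i}+s_h(x_i)}},\qquad F(x)=G\big(y_1(x),\dots,y_H(x);w\big),
\]
where $G$ is any smooth function of $(y,w)$. We write $\theta=(z,s,v,w)$, $Z_h=\sum_ie^{z_{h,i}}$ and $a_{h,i}=e^{z_{h,i}}/Z_h$.
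\end{defin}

These are attention heads with learned queries on one-hot tokens, with the key and query weights merged. As in T5~\cite{T5}, position enters through an additive logit. The function $G$ can be a deep MLP, or a deep Transformer acting on the vectors $y_h$.

\begin{defin}[Clipped training]
The parameters are kept in the box given by $|s_h(\pm)|\le S$, $v_h(\pm)\in[-R,R]^d$ and $w\in W$, where $W$ is a product of closed intervals. The logits $z$ are unconstrained. In \emph{gradient flow}, each coordinate follows $-\partial L$, but stays put when this would take it out of its interval. In \emph{SGD}, each step uses a fresh batch from $\mu$ and is followed by projection onto the box. A \emph{schedule} may pause whole heads, and coordinates of $w$, on finitely many time intervals. By default nothing is paused.
\end{defin}

This flow has a unique solution~\cite{Bre}, which is the ordinary gradient flow until the boundary is reached. It satisfies $\dot L=-|\dot\theta|^2$ almost everywhere. If $L_0$ is the initial loss, its path length therefore obeys
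\begin{equation}\label{eq:energy}
\ell(t):=\int_0^t|\dot\theta|\le\sqrt{tL_0}.
\end{equation}
Put $\kappa=e^{2S}(2R\sqrt d+1)$. Let $\Lambda(w)$ be the Lipschitz constant of $G(\cdot\,;w)$ on $[-R,R]^{dH}$ for the norm $\max_h|y_h|$.

\begin{thm}\label{thm:main}
Let $f$ be any target, let $\mu$ be any distribution on $\{x_k=1\}$, and suppose that $|z_{h,i}(0)|\le1$ for all $h,i$.
\begin{enumerate}
\item[(a)] Under gradient flow with any schedule, for all $t\le n^2/(256\kappa^2L_0)$,
\begin{equation}\label{eq:main}
\max_h a_{h,k}\le\frac{16}{n}\qquad\text{and}\qquad\max_x|F_t(x)-F_t(x^{\oplus k})|\le\frac{16\kappa\Lambda(w_t)}{n}.
\end{equation}
\item[(b)] Suppose that $W$ is bounded. There is a constant $C$, depending only on $H,d,G,S,R,W$ and $\max|f|$, with the following property. For SGD with step size $\eta\le1$ and any batch size, \eqref{eq:main} holds at all of the first $t/\eta$ steps with probability at least $1-C(\sqrt t+t\sqrt\eta)/n$.
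\end{enumerate}
\end{thm}

In the canonical holdout, \eqref{eq:main} and Lemma~\ref{lem:reduce} give
\[
\Big|\sqrt{\gen(f,F_t)}-\sqrt{\Inf_k(f)}\Big|\le\sqrt{L_t}+\frac{8\kappa\Lambda(w_t)}{n}.
\]
This is the characterization proposed in~\cite{ABC}, with an explicit error term. Since $\mu$ is arbitrary, \eqref{eq:main} also applies to finite training sets, and to each of several frozen bits.

The proof, in Appendix~\ref{app:main}, rests on two lemmas.

\begin{lemma}[Absorption]\label{lem:absorb}
Fix a head, drop its index, and let $\rho=e^{s(+)-s(-)}$. Let $U$ be the direction in parameter space with component $\rho\,(v(+)-v(-))$ along $v(-)$, component $\rho-1$ along $s(-)$, and no others. Then $|U|\le\kappa$, the point $\theta+e^{-2S}U$ lies in the box, and
\[
\partial_{z_k}F(x)=a_k\,\langle\nabla_\theta F(x),U\rangle\qquad\text{whenever }x_k=1.
\]
\end{lemma}

\begin{lemma}\label{lem:length}
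In the setting of Theorem~\ref{thm:main}(a), \eqref{eq:main} holds at every time $t$ with $\kappa\,\ell(t)\le n/16$.
\end{lemma}

\subsection{Every polynomial training time}

Targets without low-degree terms may need more time than $n^2$. For sparse targets, however, \eqref{eq:energy} is far from tight: we show that the path length is $n^{o(1)}$ over any polynomial horizon.

\begin{thm}\label{thm:poly}
Let $f$ be sparse and let $z(0)=0$. Fix $H$, $d$ and $G$, and suppose that $G$ and each of its derivatives grow at most polynomially. Let $R$, $e^S$ and $\sup_{w\in W}|w|$ be at most $n^{o(1)}$. Then, for every constant $K$, gradient flow satisfies
\[
\sup_{t\le n^K}\ \max_x|F_t(x)-F_t(x^{\oplus k})|\le n^{-1+o(1)} .
\]
Hence $\gen(f,F_t)\to\Inf_k(f)$ along any polynomially bounded times at which $L_t\to0$.
\end{thm}

The growth condition holds for networks built from linear maps, GELU, $\tanh$, softmax and regularized layer normalization. The theorem also applies to unclipped gradient flow for as long as the weights obey the stated bounds. It is proved in Appendix~\ref{app:poly}.

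\subsection{Self-attention in every layer}

When queries depend on the input, so does the direction $U$, and Lemma~\ref{lem:absorb} no longer applies. If the position bias may depend on the token, a conservation law takes its place.

\begin{defin}[Transformer with key biases]\label{def:deep}
The bits are embedded by a shared table. They pass through a fixed number of layers made of multi-head softmax self-attention with query, key and value matrices, residual connections, and smooth token-wise maps. The output is a smooth function of an extra token, which acts only as a query. Position enters as follows: in each head $h$ of each layer, the term $z_{h,i}(x_i)+s_h(x_i)$ is added to every logit with key $i$. The scalars $z_{h,i}(\pm)$ and $s_h(\pm)$ start at zero and are unconstrained. All other weights $w$ are clipped to a fixed bounded box, and start anywhere in it.
\end{defin}

\begin{thm}\label{thm:deep}
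For every such Transformer and every sparse target, there are $c,C>0$ such that, for large $n$, gradient flow on all parameters satisfies $\Inf_k(F_t)\le C/n^2$ for all $t\le cn^2$.
\end{thm}

The proof is in Appendix~\ref{app:deep}.

\section{Staircase functions: attention versus dense layers}

The results above identify the interpolator, but do not assert that the training loss becomes small. We now prove both for one class of targets.

\begin{defin}[Merged staircase~\cite{merged}]
A function is a merged staircase if the sets with nonzero Fourier coefficient can be ordered so that each contains at most one coordinate absent from all earlier sets.
\end{defin}

\subsection{Attention attains the Boolean influence}

In Definition~\ref{def:net}, take $d=1$, $S=0$, $R=1$, no constraint on $w$, and
\[
G(y;w)=\sum_{A\subseteq[H]}w_A\,y^A,\qquad y^A=\prod_{h\in A}y_h .
\]
Fix $\varepsilon\in(0,1/2)$, and put $\delta=n^{-\varepsilon}$ and $T=n^{1+2\varepsilon}$. Initialize $v=0$ and $w_A=\delta\omega_A$, with all $\omega_A$ and $z_{h,i}$ independent and uniform on $[-1,1]$. The \emph{head-by-head schedule} has $2H+1$ phases of length $T$. It first trains $w_\emptyset$. Then, for $j=1,\dots,H$, it trains head $j$ and afterwards the weights $\{w_A:A\subseteq[j]\}$. Neither the initialization nor the schedule depends on $f$ or $k$.

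\begin{thm}\label{thm:stair}
Let $f$ be sparse, and suppose that $f_{-k}$ is a merged staircase in at most $H$ variables. At the end of the head-by-head schedule,
\[
L\to0\qquad\text{and}\qquad\gen(f,F)\to\Inf_k(f)
\]
in probability as $n\to\infty$. Moreover, each variable of $f_{-k}$ receives attention $1-o(1)$ from some head.
\end{thm}

No genericity of the Fourier coefficients is required. The proof is in Appendix~\ref{app:stair}.

\begin{remark}[PVR functions]
The first example in~\cite{ABC} is $f=\frac{1+x_1}2x_2x_3+\frac{1-x_1}2x_3x_4$ with $k=2$. Here $f_{-k}$ has Fourier sets $\{3\},\{1,3\},\{3,4\},\{1,3,4\}$, so the error tends to $1/2$. The main experiment there uses three pointer bits and majority windows of length three, with a data bit frozen. This $f_{-k}$ is monotone in the data bits, so each relevant data bit has a nonzero linear coefficient. A full window $\{i,i+1,i+2\}$ avoiding $k$ contributes $x_jx_ix_{i+1}x_{i+2}$ for each pointer bit $j$, and no other window does. So this $f_{-k}$ is a merged staircase too.
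\end{remark}

\subsection{A dense layer does not}

Consider the two-layer network $F(x)=c_0+\frac1M\sum_{j=1}^Mc_j\,\varphi(\langle w_j,x\rangle+b_j)$, where $\varphi$ is Lipschitz and of one of two types.
\begin{itemize}
\item $\varphi(u)-\varphi(-u)$ is linear, as for ReLU, GELU, SiLU and softplus. Let $\mathcal W$ be the Fourier weight of $f|_{x_k=-1}$ on odd degrees $\ge3$.
\item $\varphi(u)+\varphi(-u)$ is constant, as for $\tanh$ and the sigmoid. Let $\mathcal W$ be the Fourier weight of $f|_{x_k=-1}$ on even degrees $\ge2$.
\end{itemize}

\begin{thm}\label{thm:dense}
Train this network by gradient flow, SGD with or without momentum, or Adam, with no weight decay and with the same learning rate for $w_j$ and $b_j$. Let $\Delta^2=\frac1M\sum_j(b_j(0)-w_{j,k}(0))^2$. At all times,
\[
2\sqrt{\gen(f,F)}\ \ge\ \sqrt{\mathcal W}-\mathrm{Lip}(\varphi)\,\Delta\,\Big(\frac1M\sum_jc_j^2\Big)^{1/2}.
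\]
\end{thm}
\begin{proof}
As observed for linear models in~\cite{ABC,GOTU}, $b_j$ and $w_{j,k}$ receive equal gradients, so their difference is constant. On $\{x_k=-1\}$ this difference is the bias of neuron $j$. Deleting these biases changes $F$ there by at most the subtracted term, by Cauchy--Schwarz. The resulting function of the other bits is linear plus even for the first type, and constant plus odd for the second. Its $L^2$ distance to $f|_{x_k=-1}$ is thus at least $\sqrt{\mathcal W}$. Finally, $4\gen(f,F)\ge\E[(f-F)^2\mid x_k=-1]$.
\end{proof}

With the usual initialization, first-layer weights and biases have second moment $O(1/n)$, so $\E\Delta^2=O(1/n)$. The subtracted term then vanishes at all times if the $c_j$ are clipped. It also vanishes under unclipped mean-field gradient flow (learning rate $M$ on the neurons) for $t=o(n)$, provided the initial loss and output weights are bounded. Indeed, the argument for~\eqref{eq:energy} gives $\frac1M\sum_j(c_j(t)-c_j(0))^2\le tL_0$.

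For example, let $f=x_1+x_1x_2+\dots+x_1\cdots x_P$ and $k=P$. Then $\Inf_k(f)=1$. The restriction to $x_P=-1$ consists of the first $P-2$ monomials, so $\mathcal W\ge(P-4)/2$. Therefore
\[
\gen\to1\ \text{ for the attention network},\qquad\gen\ge\frac{P-4}{8}-o(1)\ \text{ for the dense network}.
\]
The extension to two-layer mean-field networks suggested in~\cite{ABC} is thus false for these activations and this initialization.

\section{Conclusion}

The low-degree bias survives feature learning in the attention networks studied here. The reason is weight sharing: what the frozen position can provide is also provided, much faster, by parameters common to all positions. In a dense layer, the weight of the frozen bit moves exactly as fast as the bias.

Several questions remain: (1) convergence of the training loss when all heads are trained at once, since we prove it only for the head-by-head schedule; (2) positional embeddings added to the residual stream, and adaptive optimizers, which our positive results do not cover; (3) deeper MLPs, which follow the influence in the experiments of~\cite{ABC} and lie outside Theorem~\ref{thm:dense}; (4) holdouts that are not obtained by freezing bits.

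\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In all appendices, $c$ and $C$ denote positive constants independent of $n$.

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Let $m=\sum_{i:x_i=1}a_i$ and $D=\rho m+1-m$. Then
\begin{equation}\label{eq:mobius}
y=v(-)+p\,\big(v(+)-v(-)\big),\qquad p=\frac{\rho m}{D},\qquad\frac{\partial p}{\partial m}=\frac{\rho}{D^2}\le e^{2S}.
\end{equation}
If $x_k=1$, then $\partial_{z_k}m=a_k(1-m)$. Since $(1-m)/D=1-p$ and $\rho/D=\rho-(\rho-1)p$,
\[
\partial_{z_k}y=a_k\big[\rho(1-p)-(\rho-1)p(1-p)\big]\big(v(+)-v(-)\big).
\]
Also $\partial_{v(-)}y=(1-p)\,\mathrm{Id}$ and $\partial_{s(-)}y=-p(1-p)(v(+)-v(-))$. So $\partial_{z_k}y$ is $a_k$ times the derivative of $y$ along $U$, and the chain rule gives the identity.

We have $\rho\le e^{2S}$ and $|\rho-1|\le e^{2S}\min\{1,|s(+)-s(-)|\}$, and $\rho-1$ has the sign of $s(+)-s(-)$. Hence $|U|\le\kappa$. Moreover, adding $e^{-2S}U$ moves $v(-)$ and $s(-)$ towards $v(+)$ and $s(+)$ without passing them, so the new point is in the box.
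\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:length} and of part (a)]
Fix a head. Adding a constant to all its position logits leaves $F$ unchanged, so $\sum_iz_i$ is conserved. By Jensen's inequality, $Z\ge n/e$ at all times.

Suppose that the head is not paused. A coordinate held at an endpoint has $-\partial L$ pointing outwards, while its component of $U$ points inwards or is zero. Every other coordinate of the head has velocity $-\partial L$. Hence $-\langle\nabla L,U\rangle\le\langle\dot\theta,U\rangle\le\kappa|\dot\theta|$, and by Lemma~\ref{lem:absorb},
\[
\frac{d}{dt}e^{-z_k}=e^{-z_k}\,\partial_{z_k}L=\frac{\langle\nabla L,U\rangle}{Z}\ge-\frac{e\kappa}{n}|\dot\theta| .
\]
The resulting lower bound is trivial when the head is paused. If $\kappa\ell(t)\le n/16$, we get $e^{-z_k}\ge1/e-e/16>e/16$, and so $a_k\le16/n$.

Flipping $x_k$ changes $m$ by $a_k$. By~\eqref{eq:mobius}, it changes $y$ by at most $\kappa a_k$. This proves~\eqref{eq:main}. Part (a) follows from~\eqref{eq:energy}.
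\end{proof}

We will use the following \emph{smoothness bound}. A derivative of order $q$ of a softmax average, taken along directions of the logits, is a joint cumulant of the values and of these directions. If the directions have sup norm at most $1$, it is bounded by a constant depending only on $q$, times the largest value. Since $y_h$ is linear in $v_h$, its derivatives of each order along unit directions are $O(1+R)$, uniformly in $n$ and in the logits.

\begin{proof}[Proof of part (b)]
By the smoothness bound, there are $B,\beta>0$ independent of $n$ such that, on the box, the loss on any one sample has gradient norm at most $B$ and Hessian norm at most $\beta$. Let $\theta_j$ be the iterates and $g_j$ the stochastic gradients. Following~\cite{DD}, set
\[
\Phi(\theta)=\min_{\theta'\text{ in the box}}\big\{L(\theta')+\beta|\theta'-\theta|^2\big\}.
\]
Let $\hat\theta_j$ be the minimizer for $\theta_j$, and let $D_j=|\hat\theta_j-\theta_j|$. From $L(\hat\theta_j)+\beta D_j^2\le L(\theta_j)$ we get $D_j\le B/\beta$ and $\langle\nabla L(\theta_j),\hat\theta_j-\theta_j\rangle\le-\beta D_j^2/2$. Projection does not increase distances, so
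\[
\E[\Phi(\theta_{j+1})\mid\theta_j]\le L(\hat\theta_j)+\beta\,\E\big[|\theta_j-\eta g_j-\hat\theta_j|^2\mid\theta_j\big]\le\Phi(\theta_j)-\eta\beta^2D_j^2+\eta^2\beta B^2 .
\]
Summing over the first $\lfloor t/\eta\rfloor$ steps and using Cauchy--Schwarz gives
\begin{equation}\label{eq:sgdlength}
\sum_j\eta\,\E D_j\le C(\sqrt t+t\sqrt\eta).
\end{equation}

Fix a head, and let $U_j$ and $Z_j$ be the values of $U$ and $Z$ at step $j$. The point $\theta'=\theta_j+e^{-2S}U_j$ is in the box. Optimality of $\hat\theta_j$ therefore gives
\[
\langle\nabla L(\hat\theta_j)+2\beta(\hat\theta_j-\theta_j),\ \theta'-\hat\theta_j\rangle\ge0 .
\]
Replacing $\hat\theta_j$ by $\theta_j$ changes the left side by at most $CD_j$. Hence $\langle\nabla L(\theta_j),U_j\rangle\ge-CD_j$.

Each step conserves $\sum_iz_i$, so $Z_j\ge n/e$. Lemma~\ref{lem:absorb} holds sample by sample. Using $e^u\ge1+u$, step $j$ therefore changes $e^{-z_k}$ by at least
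\[
\frac{\eta\langle g_j,U_j\rangle}{Z_j}\ \ge\ -\frac{C\eta D_j}{n}+\frac{\eta\langle g_j-\nabla L(\theta_j),U_j\rangle}{Z_j}.
\]
The last terms are martingale differences of size at most $C\eta/n$. By Doob's inequality, their largest partial sum in absolute value has expectation at most $C\sqrt{\eta t}/n$. Together with~\eqref{eq:sgdlength} and Markov's inequality, this shows that $e^{-z_k}$ falls below $e/16$ with probability at most $C(\sqrt t+t\sqrt\eta)/n$. Take a union bound over the heads and conclude as in part (a).
\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

We use one published result.

\begin{lemma}[Yomdin~\cite{Yom}]\label{lem:yomdin}
For all $D,q$ there is $C(D,q)$ with the following property. Let $Q$ be a polynomial of degree at most $q$ on $\R^D$, let $\mathcal B$ be a ball of radius $r$, and let $\gamma>0$. Then $\{Q(u):u\in\mathcal B,\ |\nabla Q(u)|\le\gamma\}$ can be covered by $C(D,q)$ intervals of length $\gamma r$.
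\end{lemma}

Let $T=n^K$. Since $\kappa$ and $\Lambda$ are at most $n^{o(1)}$, by Lemma~\ref{lem:length} it suffices to prove that $\ell(T)\le n^{o(1)}$.

\paragraph{Reduction to bounded dimension.}
The loss and the initialization are invariant under permutations of the spectators. By uniqueness of the flow, in each head the spectators share one logit $\zeta$. Since $\sum_iz_i=0$, we have $\zeta=-\frac1N\sum_{i\in J}z_i$. So $\theta$ is a linear function, of operator norm at most $2$ for large $n$, of
\[
\vartheta=\big((z_{h,i})_{h\in[H],\,i\in J},\,s,\,v,\,w\big)\in\R^D,
\]
where $D$ does not depend on $n$. Write $\mathcal L(\vartheta)$ for the loss. By the smoothness bound and the growth condition, its derivatives of any fixed order are at most $n^{o(1)}$ within distance $1$ of the box.

\paragraph{The logits are $O(\log n)$.}
In each head, $|\partial_{z_i}y|\le\kappa a_i$. Hence $|\dot z_i|\le Ba_i$ with $B=n^{o(1)}$, and $|\frac d{dt}e^{-z_i}|\le B/Z\le B/n$. It follows that $z_i\ge-\log(1+BT/n)$ up to time $T$.

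For the upper bound, let $Y=\sum_{i\in J}z_i=-N\zeta$. When $Y\ge0$, we have $\zeta\le0$ and $Z\ge e^{Y/P}$, so
\[
\dot Y\le BNe^{\zeta}/Z\le Bn\,e^{-Y/P}.
\]
Thus $Y\le P\log(1+BnT)$. The two bounds give $|z_i|\le C\log n$. So $\vartheta$ stays in a ball of radius $n^{o(1)}$ up to time $T$.

\paragraph{The flow is slow at few loss values.}
Fix an integer $q\ge1$. For $\delta\in(0,1]$, put $r=\delta^{1/q}$. The box has at most $3^D$ faces, counting its interior. When $\vartheta$ is in the relative interior of a face, the coordinates tangent to that face are not clipped. So, outside a null set of times, the gradient of $\mathcal L$ restricted to that face has norm at most $2|\dot\theta|$.

Cover the visited part of each face by $n^{o(1)}r^{-D}$ balls of radius $r$ in its affine span, centred on the face. On each ball, let $Q$ be the Taylor polynomial of degree $q$ of the restriction of $\mathcal L$. Then
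\[
|\nabla\mathcal L-\nabla Q|\le n^{o(1)}\delta\qquad\text{and}\qquad|\mathcal L-Q|\le n^{o(1)}\delta .
\]
Apply Lemma~\ref{lem:yomdin} with $\gamma=n^{o(1)}\delta$. The loss values taken in this ball and this face at times with $|\dot\theta|\le\delta$ lie in $O(1)$ intervals of length $n^{o(1)}\delta$. In total, the loss values at such times lie in a set of measure at most
\begin{equation}\label{eq:sard}
n^{o(1)}\,\delta^{1-D/q},
\end{equation}
uniformly in $\delta$.

\paragraph{Summing over speeds.}
Let $A_\delta=\{t\le T:\delta/2<|\dot\theta|\le\delta\}$. The map $t\mapsto L_t$ is monotone and absolutely continuous. So $\int_{A_\delta}|\dot L|$ is the measure of the image of $A_\delta$, and~\eqref{eq:sard} gives
\[
\int_{A_\delta}|\dot\theta|\le\frac2\delta\int_{A_\delta}|\dot\theta|^2=\frac2\delta\int_{A_\delta}|\dot L|\le n^{o(1)}\delta^{-D/q}.
\]
Sum this over the $O(\log n)$ dyadic values $\delta\in[1/T,1]$. Times with $|\dot\theta|\le1/T$ contribute at most $1$ to the length. Times with $|\dot\theta|>1$ contribute at most $L_0\le n^{o(1)}$. Hence $\ell(T)\le n^{KD/q+o(1)}$. Since $q$ is arbitrary, $\ell(T)\le n^{o(1)}$. \qed

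\section{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

For each head $h$ of each layer, and for $\sigma=\pm$, let
\[
M_h^\sigma(x)=\sum_{i:x_i=\sigma}e^{z_{h,i}(\sigma)},\qquad p_h(x)=\frac{e^{s_h(+)}M_h^+}{e^{s_h(+)}M_h^++e^{s_h(-)}M_h^-}.
\]
By induction on the layer, positions that carry the same symbol have the same state. Let $\mathbf k_\pm$ and $\mathbf v_\pm$ be the keys and values of these two states in head $h$. A query $\mathbf q$ receives
\[
\frac{p_he^{\langle\mathbf q,\mathbf k_+\rangle}\mathbf v_++(1-p_h)e^{\langle\mathbf q,\mathbf k_-\rangle}\mathbf v_-}{p_he^{\langle\mathbf q,\mathbf k_+\rangle}+(1-p_h)e^{\langle\mathbf q,\mathbf k_-\rangle}} .
\]
Hence $F=G((p_h)_h;w)$, where $G$ is independent of $n$ and smooth on a compact set. In particular $F$ and $L_0$ are bounded.

By symmetry, the spectators share logits $\zeta_h(\pm)$. The logit $z_{h,k}(-)$ receives no gradient and stays at zero. Since $\partial L/\partial s_h(\sigma)=\sum_i\partial L/\partial z_{h,i}(\sigma)$, at all times
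\[
s_h(\sigma)=N\zeta_h(\sigma)+\sum_{i\in J}z_{h,i}(\sigma).
\]
By~\eqref{eq:energy}, $s_h(\sigma)$ and the $P$ terms of the sum are $O(\sqrt t)$. Therefore
\begin{equation}\label{eq:zeta}
|\zeta_h(\sigma)|\le C\sqrt t/n .
\end{equation}

On $\{x_k=1\}$ define $Q_h=(F-f)\,\partial_{p_h}G\cdot p_h(1-p_h)/M_h^+$. For a fixed spectator $i$,
\[
\frac d{dt}e^{-z_{h,k}(+)}=\E_\mu Q_h,\qquad\frac d{dt}e^{-\zeta_h(+)}=\E_\mu\Big[Q_h\,\frac{1+x_i}2\Big].
\]
Consequently,
\begin{equation}\label{eq:compare}
\frac d{dt}\Big(e^{-z_{h,k}(+)}-2e^{-\zeta_h(+)}\Big)=-\E_\mu[Q_h\,x_i].
\end{equation}

Consider the initial time interval on which all $|z_{h,k}(+)|$ and $|\zeta_h(\pm)|$ are at most $1$. There $M_h^+\ge1/e$ on $\{x_k=1\}$, so $|Q_h|\le C$. Call $x$ \emph{balanced} if each sign occurs at least $N/3$ times among the spectators other than $i$. This event does not depend on $x_i$ or $x_k$, and it fails with probability at most $e^{-cn}$.

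On balanced inputs, every $M_h^\pm$ is at least $cn$. Flipping $x_i$ or $x_k$ then changes every $\log M_h^\pm$, and hence every $p_h$, by at most $C/n$. Since $f$ does not depend on $x_i$, flipping $x_i$ changes $Q_h$ by at most $C/n^2$. It follows that $|\E_\mu[Q_hx_i]|\le C/n^2$. Now \eqref{eq:zeta} and~\eqref{eq:compare} give
\[
\big|e^{-z_{h,k}(+)}-1\big|\le C\big(\sqrt t/n+t/n^2\big).
\]
For $t\le cn^2$ with $c$ small, this bound and~\eqref{eq:zeta} are both at most $1/2$. So the interval contains $[0,cn^2]$.

On this interval, flipping $x_k$ changes $F$ by at most $C/n$ on balanced inputs, and by at most $C$ on the others. Thus $\Inf_k(F_t)\le C/n^2$. \qed

\section{Proof of Theorem~\ref{thm:stair}}\label{app:stair}

The total training time is $O(T)=o(n^2)$. We have $L_0=O(1)$ and $\kappa=3$. By~\eqref{eq:energy}, $\Lambda(w)\le C|w|=O(\sqrt T)=o(n)$. So Theorem~\ref{thm:main}(a) gives $\Inf_k(F)\to0$. By Lemma~\ref{lem:reduce}, it remains to prove that $L\to0$ and that the heads find the variables.

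Let $J_0$ be the set of variables of $f_{-k}$. Condition on the $\omega_A$ and on the $z_{h,i}(0)$ with $i\in J_0$. These finitely many variables have a law that does not depend on $n$. We prove convergence for almost all of their values, uniformly in the other initial logits, which implies convergence in probability. Constants may depend on the conditioned values. Expectations are taken under $\mu$.

We prove the following claim by induction on $j\le|J_0|$.

\medskip\noindent
\textbf{Claim.} \emph{After head $j$ has been trained, there are distinct $i_1,\dots,i_j\in J_0$ such that $a_{h,i_h}=1-o(1)$ and $v_h(+)=-v_h(-)\in\{\pm1\}$ for all $h\le j$.}

\subsection{The phase that trains $w$}

Assume the claim for $j$, and let $I=\{i_1,\dots,i_j\}$. Then $y_h=\pm x_{i_h}+o(1)$ uniformly for $h\le j$, and $y_h=0$ for $h>j$. The Gram matrix of $\{y^A:A\subseteq[j]\}$ tends to the identity. Training these weights is therefore a linear flow that converges at rate at least $1/2$. At the end of the phase the weights are bounded, and the residual $r=f-F$ satisfies, uniformly on $\{x_k=1\}$,
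\begin{equation}\label{eq:resid}
r=r_0+o(1),\qquad r_0:=f_{-k}-\E[f_{-k}\mid x_I],\qquad\E[r\,y^A]=O(e^{-T/2})\quad(A\subseteq[j]).
\end{equation}
If $I=J_0$, then $L\to0$. Later phases cannot increase $L$ and do not change the first $j$ heads, so the theorem follows. Assume from now on that $I\ne J_0$.

\subsection{The equations for the next head}

Drop the index of head $j+1$, and keep $r$ fixed at its value in~\eqref{eq:resid}. This head adds $\delta\psi y$ to the output, where
\[
\psi=\sum_{A\subseteq[j]}\omega_{A\cup\{j+1\}}\,y^A=\psi_0+o(1).
\]
Here $\psi_0$ is a function of $x_I$ whose Fourier coefficients are $\pm\omega_{A\cup\{j+1\}}$. Write
\[
y=b+\alpha\sum_ia_ix_i,\qquad b=\tfrac12\big(v(+)+v(-)\big),\qquad\alpha=\tfrac12\big(v(+)-v(-)\big),
\]
and define
\[
\gamma_i=\E[(r-\delta\psi y)\,\psi\,x_i],\qquad\bar\gamma=\sum_ia_i\gamma_i,\qquad\gamma_i^0=\E[r_0\psi_0x_i].
\]
Note that $\gamma_i^0=0$ unless $i\in J_0\setminus I$. Measure time from the start of the phase, in units $\tau=\delta t\in[0,\delta T]$. The flow is
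\begin{equation}\label{eq:head}
z_i'=\alpha\,a_i(\gamma_i-\bar\gamma),\qquad v(\pm)'=\tfrac12(\gamma_k\pm\bar\gamma)\quad\text{(clipped to $[-1,1]$)}.
\end{equation}

\paragraph{The correlations are nearly constant.}
Throughout the phase,
\begin{equation}\label{eq:l1}
\sum_i|\gamma_i-\gamma_i^0|=o(1),\qquad\sum_i|\E[\psi^2x_i]|\le C .
\end{equation}
For the finitely many $i\in J_0\cup\{k\}$, this follows from the uniform approximations above. For any other $i$, flipping $x_i$ changes $y_h$ by at most $2a_{h,i}$. So
\[
|\gamma_i|\le C\Big(\sum_{h\le j}a_{h,i}+\delta a_i\Big),\qquad|\E[\psi^2x_i]|\le C\sum_{h\le j}a_{h,i}.
\]
By the claim for $j$, these bounds sum to $o(1)$.

\paragraph{The mean is negligible.}
Let $a^{\max}(\tau)\ge1/n$ be the largest weight $a_i$ attained up to time $\tau$. Since $x_k=1$, \eqref{eq:resid} and~\eqref{eq:l1} give
\[
\gamma_k=\E[r\psi]-\delta\,\E[\psi^2y]=-\delta\big(b\,\E\psi^2+O(a^{\max})\big).
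\]
Almost surely, $\E\psi^2\ge c$. Without clipping, $b'=\gamma_k/2$. Clipping at $+1$ lowers $b'$ and occurs only when $b\ge0$. Clipping at $-1$ raises $b'$ and occurs only when $b\le0$. Hence $bb'\le b\gamma_k/2$, and $|b|$ decreases whenever it exceeds $Ca^{\max}$. As $b(0)=0$ and $a^{\max}$ is nondecreasing, we obtain $|b|\le Ca^{\max}$ and
\begin{equation}\label{eq:mean}
|\gamma_k|\le C\delta\,a^{\max}.
\end{equation}

\subsection{One new variable takes all the attention}

In the staircase order, the first Fourier set of $f_{-k}$ not contained in $I$ has exactly one element $i\notin I$. For this $i$, the quantity $\gamma_i^0$ is a nonzero linear form in the variables $\omega_{A\cup\{j+1\}}$. So $\gamma^0\ne0$ almost surely.

Put $u_i=e^{-z_i}$. Then $\Gamma:=\sum_i\gamma_i^0/u_i(0)$ is almost surely nonzero. Changing the signs of $\psi$ and $v$ is a symmetry of the phase, so we may assume that $\Gamma>0$. Almost surely, a unique index $*\in J_0\setminus I$ minimizes $u_i(0)/\gamma_i^0$ among the indices with $\gamma_i^0>0$. Call the minimum $\lambda_*$. There are finitely many choices of earlier indices and signs, so one null set covers all of them.

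By uniqueness of the minimizer, there is $\nu>0$ such that
\begin{equation}\label{eq:margin}
u_i(0)-\gamma_i^0\lambda\in[2\nu,\,1/(2\nu)]\qquad\text{for all }i\ne*\text{ and }\lambda\in[0,\lambda_*].
\end{equation}
Consider the maximal initial time interval on which
\begin{equation}\label{eq:boot}
\bar\gamma>|\gamma_k|\qquad\text{and}\qquad u_i\in[\nu,1/\nu]\quad\text{for all }i\ne*.
\end{equation}
It is nonempty for large $n$, because initially $Z\bar\gamma=\Gamma+o(1)$ and $\gamma_k=O(\delta/n)$. We show that it is the whole phase.

On this interval, $v(+)$ is nondecreasing and $v(-)$ is nonincreasing, so $\alpha\ge0$. By~\eqref{eq:l1} and~\eqref{eq:boot},
\[
\tilde\gamma:=\frac{\sum_{i\ne*}a_i\gamma_i}{1-a_*}=O(1/n),\qquad\frac{a_*}{1-a_*}\asymp\frac1{nu_*}.
\]
Thus $\gamma_*-\bar\gamma=(1-a_*)(\gamma_*-\tilde\gamma)\ge c(1-a_*)$, and $z_*$ is nondecreasing. By~\eqref{eq:head}, $u_i'=-\alpha(\gamma_i-\bar\gamma)/Z$. So, uniformly in $i\ne*$,
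\[
u_i'=u_*'\left[\frac{\gamma_i-\tilde\gamma}{\gamma_*-\tilde\gamma}+\frac{a_*}{1-a_*}\cdot\frac{\gamma_i-\gamma_*}{\gamma_*-\tilde\gamma}\right]=u_*'\left[\frac{\gamma_i^0}{\gamma_*^0}+o(1)+O\Big(\frac1{nu_*}\Big)\right].
\]
The last term integrates to $O((z_*-z_*(0))/n)$, which is $O(\sqrt T/n)=o(1)$ by~\eqref{eq:energy}. With $\lambda=(u_*(0)-u_*)/\gamma_*^0\in[0,\lambda_*]$, we get
\[
u_i=u_i(0)-\gamma_i^0\lambda+o(1).
\]
By~\eqref{eq:margin}, the second condition in~\eqref{eq:boot} holds with a margin.

For $i\ne*$, the map $\lambda\mapsto\gamma_i^0/(u_i(0)-\gamma_i^0\lambda)$ is nondecreasing on $[0,\lambda_*]$. Using~\eqref{eq:l1} and $u_*\le u_*(0)\le e$, it follows that
\[
Z\bar\gamma=\sum_i\frac{\gamma_i}{u_i}\ \ge\ \Gamma+\gamma_*^0\Big(\frac1{u_*}-\frac1{u_*(0)}\Big)-o\Big(\frac1{u_*}\Big)\ \ge\ \frac{c}{u_*}.
\]
That is, $\bar\gamma\ge c\,a_*$. Let $X=1/(nu_*)$, which is nondecreasing. We have $a_*\asymp X/(1+X)$ and $a_i\le Ca_*$ for all $i$, so $a^{\max}\le Ca_*$. Then~\eqref{eq:mean} gives $|\gamma_k|\le\bar\gamma/2$ for large $n$. So the first condition in~\eqref{eq:boot} also holds with a margin, and by continuity both hold throughout the phase.

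By~\eqref{eq:head}, the values $v(\pm)$ move towards $\pm1$ at speed at least $\bar\gamma/4\ge c/n$. They arrive within time $\tau=O(n)$ and stay there. From then on $\alpha=1$, and
\[
X'=Xz_*'\ \ge\ cX\,a_*(1-a_*)\ \ge\ c\min\{X^2,1\}.
\]
Since $X\ge1/(en)$, we have $X\ge n$ after a further time $O(n)$. The phase lasts $\delta T=n^{1+\varepsilon}$, so at its end $a_*=1-O(1/n)$. This proves the claim for $j+1$ with $i_{j+1}=*$, and completes the proof. \qed

\end{document}
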